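# Exponential lower bounds for branch-and-cut in train re-routing and rescheduling: limits of valid inequalities and of the reformulation of RECIFE-MILP

Claude

*Autonomous unpublished manuscript*

## Abstract

RECIFE-MILP is a big-M formulation for re-routing and rescheduling trains. Two ways to speed up its solution have been proposed: valid inequalities on the route and precedence variables, and a reformulation with fewer precedence variables. We establish unconditional limits on both. We consider branch-and-cut with arbitrary split disjunctions on the binary variables, used for branching and for cutting. In addition, an oracle supplies any valid inequality involving the binary variables and the times of at most $k$ trains.

For $n$ identical trains sharing one track-circuit, half of which must be late, every proof of optimality has size $2^{\Omega(n)}$, even for $k=n/4$. On the same layout with fewer late trains and $n=O(k^7\log^3k)$, size $2^k$ is needed just to bring the relative gap below a threshold of order $1/(k^5\log^2k)$. Finally, we give a re-routing instance on which the standard model with the simplest proposed inequalities is solved by $O(n^3)$ cuts. After the reduction of the binary variables, proving exact optimality requires size $2^{\Omega(n)}$, even with the oracle.

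**Keywords:** transportation; train re-routing and rescheduling; mixed-integer linear programming; branch-and-cut; valid inequalities; proof complexity

## 1 Introduction

When railway traffic is perturbed, several trains may claim the same track at the same time. A dispatcher must then choose their routes, their passing orders and their timing so as to limit the total delay. Mixed-integer linear programming (MILP) models for this task often follow Manne (1960): binary variables describe the orders, and big-M constraints link them to continuous times. The linear relaxation of these models is weak. It is thus important to know whether cutting and branching can make up for this weakness.

RECIFE-MILP (Pellegrini et al., 2015) is a model of this kind. Pellegrini et al. (2017) study its projection on the binary variables and obtain inequalities which give all its facets in a real-world example. They also derive a *boosted* model with fewer precedence variables. In their experiments, the inequalities do not improve the boosted model. The boosted model beats the standard one in three control areas and loses in the fourth. Their study leaves two questions. Would an oracle that selects inequalities during the search make them effective? Why can removing redundant binary variables hurt?

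Such questions can be studied independently of any solver, by bounding the size of the proof that branch-and-cut must produce (Basu et al., 2023). Known lower bounds for general disjunctions are mainly of two types. Dadush and Tiwari (2020), Dey et al. (2023) and, for lot-sizing, Dey and Shah (2022) bound the size of branch-and-bound trees. They do not allow cuts on continuous variables. Pudlák (1997), Dash (2010), Gläser and Pfetsch (2024) and Sheshadri (2026) cover cutting planes, general branching or stronger inferences. Their hard instances are infeasible 0-1 systems, such as clique-coloring formulas, which an oracle for the binary projection refutes in one step. We know of no published bound that covers branching, cuts and such an oracle on an elementary scheduling instance.

The purpose of this paper is to prove such bounds. We allow arbitrary split disjunctions on the binary variables, split cuts, an objective cutoff and unbounded coefficients. We also allow an oracle for all valid inequalities that contain the continuous variables of at most $k$ trains. Already for $k=0$, it knows the whole convex hull of the binary projection. We obtain three results.

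- No such oracle makes the model efficient. For $n$ identical trains crossing one track-circuit, half of which must be late, proving optimality takes $2^{\Omega(n)}$ steps, even for $k=n/4$ (Theorem 1). This instance is the disjunctive formulation of single-machine total tardiness with unit jobs and a common due date. Every order of the trains is optimal.
- The inequalities and the reformulation can work against each other. On an instance with two routes per train, the simplest inequalities of Pellegrini et al. (2017) reduce the size of an exact optimality proof for the standard model from $2^{\Omega(n)}$ to $O(n^3)$. In the boosted model the size is again $2^{\Omega(n)}$, even with the oracle (Theorem 2).
- The difficulty on one track-circuit persists under a tolerance. For a suitable number of late trains and $n=O(k^7\log^3k)$, more than $2^k$ steps are needed to bring the relative gap below a threshold of order $1/(k^5\log^2k)$ (Theorem 3).

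The bounds do not cover procedures that add variables, branch on times, or discard solutions by symmetry or dominance.

Section 2 presents the models and the instances. Section 3 defines branch-and-cut proofs and gives two basic lemmas. Sections 4, 5 and 6 prove the three results, and Section 7 draws conclusions.

## 2 RECIFE-MILP models and instances

We need only a special case of the model in Section 2 of Pellegrini et al. (2017). The trains $t\in T=\{1,\dots,n\}$ have unit weight, are available at time zero and do not share rolling stock. Each track-circuit is a block section, reserved only while it is occupied. Train lengths and formation, release, clearing and minimum dwell times are zero.

A route is a sequence of track-circuits followed by the exit $tc_\infty$. We write $tc^+$ for the successor of $tc$ and $rt_{tc}$ for its running time. The variables are:

- $x_{t,r}\in\{0,1\}$, equal to 1 if $t$ takes route $r$;
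- $y_{t,t',tc}\in\{0,1\}$ for $t<t'$ and $tc$ available to both, equal to 1 if $t$ has precedence; we set $y_{t',t,tc}=1-y_{t,t',tc}$;
- $o_{t,r,tc}$, the time at which $t$ enters $tc$ along $r$;
- $D_t$, the delay of $t$.

Let $sU_{t,tc}=\sum_{r\ni tc}o_{t,r,tc}$ and $eU_{t,tc}=\sum_{r\ni tc}o_{t,r,tc^+}$. We eliminate the continuous variables that are defined by equations, which affects none of our arguments. The *standard model* then minimizes $c=\sum_tD_t$ subject to

$$\sum_r x_{t,r}=1,\qquad 0\le o_{t,r,tc}\le Mx_{t,r},\tag{1}$$

$$o_{t,r,tc^+}\ge o_{t,r,tc}+rt_{tc}\,x_{t,r},\tag{2}$$

$$o_{t,r,tc^+}\ge dep\cdot x_{t,r}\quad\text{if $t$ has scheduled departure $dep$ from $tc$},\tag{3}$$

$$D_t\ge0,\qquad D_t\ge\sum_r o_{t,r,tc_\infty}-sched_t,\tag{4}$$

$$eU_{t,tc}\le sU_{t',tc}+M(1-y_{t,t',tc})\quad(t\ne t').\tag{5}$$

Here $sched_t$ is the earliest exit time of $t$. Our results hold for every $M\ge2n$.

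The *strengthened model* also contains Inequalities (31) of Pellegrini et al. (2017):

$$y_{t,t',tc}\ge\sum_{r\not\ni tc}x_{t,r}\quad(t<t').\tag{6}$$

They express Assumption 1 of that paper. They fix the otherwise arbitrary value of $y_{t,t',tc}$ when neither train uses $tc$, and they exclude no schedule.

The *boosted model* keeps precedence variables only for a minimum set of representative track-circuits. We spell it out for our two instances.

**Bottleneck instance $\mathrm B(n,m)$.** Let $1\le m<n$ and $d=n-m$. Each train has one route, made of a track-circuit shared by all trains and then a platform of its own. Both running times are 1. The scheduled departure from the platform is $sched_t=d+1$. The three models coincide.

The rank of $t$ is $z_t=1+\sum_{t'\ne t}y_{t',t}$, and $D_t\ge(z_t-d)^+$ in every feasible solution. In the *canonical solution* of an order, $t$ enters the shared track-circuit at time $z_t-1$, leaves it at $z_t$, exits at $\max(z_t,d)+1$ and has delay $(z_t-d)^+$. All canonical solutions are optimal, with value $c^*=m(m+1)/2$.

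**Bypass instance $\mathrm P(n)$.** Let $n$ be even and $\beta=n/2$. All trains cross an entry track-circuit of running time 0. Each then takes either a shared main track, of running time 1, or its own bypass, of running time $1+\beta$. We have $sched_t=1$. We write $x_t=1$ if $t$ takes the main track.

Two trains that use the main track cross it in the order in which they crossed the entry. Hence the entry represents the main track, and the boosted model keeps only the entry variables. On the main track, it replaces (5) with Constraints (36) and (37) of Pellegrini et al. (2017), which read

$$eU_{t,\mathrm{main}}\le sU_{t',\mathrm{main}}+M(2-y_{t,t',\mathrm{entry}}-x_{t'})\quad(t\ne t').\tag{7}$$

If $N$ trains take the main track, the least total delay is $N(N-1)/2+\beta(n-N)$. This is minimized at $N=\beta$, so $c^*=\beta n-\beta(\beta+1)/2$ in all three models.

In the *canonical solution* of an order, the first $n/2$ trains take their bypasses at time 0. The train of rank $z>n/2$ crosses the entry and enters the main track at time $z-n/2-1$. No train waits afterwards, the delays are the least allowed by (4), and all $y$-variables follow the order. These solutions are feasible and optimal in the standard and boosted models.

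## 3 Fundamentals of branch-and-cut proofs

Let $v$ be the vector of binary variables, and let $\nu=O(n^2)$ be the total number of variables. A *split* is a disjunction $\pi v\le\pi_0$ or $\pi v\ge\pi_0+1$, with $\pi$ and $\pi_0$ integral.

A *$k$-proof of the bound $\gamma$* is a binary tree of linear systems. The root starts with the linear relaxation and the cutoff $c\le\gamma$. Three operations are available at each node:

- *Cut.* Add an inequality that holds on the current polyhedron intersected with each side of some split.
- *Oracle.* Add an inequality that holds for all feasible solutions of the model that satisfy the branching constraints of the node. It may contain any binary variables, and the continuous variables of at most $k$ trains.
- *Branch.* Create two children, each inheriting the current system and one side of a split.

No leaf polyhedron may contain a point with $c<\gamma$. The *size* $S$ is one plus the number of operations.

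These cuts are the split cuts of Cook et al. (1990), which include Gomory mixed-integer, mixed-integer rounding and lift-and-project cuts. A cut may be used any number of times to derive further cuts. In the lower bounds we assume $k\ge2$, so that every constraint of the model is also an oracle inequality.

We first break a proof into elementary steps. A *line* is an affine function $L$, read as the inequality $L\ge0$.

**Lemma 1** *For each leaf of a $k$-proof of $\gamma$ of size $S$, there is a list of at most $5(\nu+1)S$ lines that ends with $c-\gamma$. Each line $L$ of the list is of one of the following types:*

1. *$L=\gamma-c$, or $L\ge0$ is an oracle inequality for the leaf;*
2. *$L$ is a combination with positive coefficients of two earlier lines, possibly equal;*
3. *$L=L_0+\mu_0(\pi_0-\pi v)=L_1+\mu_1(\pi v-\pi_0-1)$ for a split, earlier lines $L_0,L_1$ and $\mu_0,\mu_1\ge0$.*

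*Proof.* By Farkas' lemma, a line that holds on one side of a split is a non-negative combination of the current rows, the inequality of that side and the constant 1. This remains true if the side is empty. In that case $-1$ is such a combination. Moreover, the linear parts of the rows positively span the space, since the recession cone of the root system is $\{0\}$.

By Carathéodory's theorem, $\nu+1$ terms suffice. For each cut on the path to the leaf, we sum the terms other than the split inequality two at a time, and obtain $L_0$ and $L_1$. This takes at most $4(\nu+1)+1$ lines per cut. Model constraints, branching constraints and non-negative constants are of type 1. The line $c-\gamma$ holds at the leaf and is obtained in the same way. □

Next, we deal with branching. The *density* of a subset of a finite set is the fraction of the elements that it contains. The following quantile argument is known for threshold decision lists and trees (Impagliazzo and Williams, 2010; Chattopadhyay et al., 2020).

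**Lemma 2** *Let $v(a,b)=v'(a)+v''(b)$ be a binary vector for all $(a,b)$ in a finite product $A_0\times B_0$. In every proof of size $S$, there are a leaf and sets $A\subseteq A_0$, $B\subseteq B_0$ of density at least $1/S$ such that $v(a,b)$ satisfies the branching constraints of the leaf for all $(a,b)\in A\times B$.*

*Proof.* We descend the tree. At a node with $s$ leaves below it, we maintain sets $A$ and $B$ of density at least $s/S$. Suppose that the node branches on $\pi v(a,b)=\varphi(a)+\psi(b)$, with $s_0$ leaves on the lower side and $s_1$ on the upper side.

Choose a value $\bar\varphi$ of $\varphi$ such that $\varphi\le\bar\varphi$ on at least a fraction $s_0/s$ of $A$, and $\varphi\ge\bar\varphi$ on at least a fraction $s_1/s$. Choose $\bar\psi$ likewise. The sum $\bar\varphi+\bar\psi$ is an integer. If it is at most $\pi_0$, move to the lower child with the two lower sets. Otherwise, move to the upper child with the two upper sets. □

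## 4 Cost of proving optimality

In this section $n$ is a multiple of 4. We treat together $\mathrm B(n,n/2)$ and the standard and boosted models of $\mathrm P(n)$, and we consider $(n/4)$-proofs of $c^*$.

Let $p_t=(z_t-n/2)^+$, where $z_t$ is the rank of $t$. On canonical solutions, each continuous variable of $t$ is a fixed affine function of $v$ and $p_t$:

- in $\mathrm B(n,n/2)$, the times are $z_t-1$, $z_t$ and $d+1+p_t$, and $D_t=p_t$;
- in $\mathrm P(n)$, the times are $p_t-x_t$, $p_t-x_t$, $p_t$ on the main route and $0$, $0$, $(1+\beta)(1-x_t)$ on the other one, and $D_t=p_t-x_t+\beta(1-x_t)$.

Substituting these expressions turns a line $L$ into an affine function of $v$ plus $\sum_t\alpha_t(L)p_t$. The vector $\alpha(L)$ depends linearly on $L$, and $\alpha(c)=(1,\dots,1)$.

**Example 1** *In $\mathrm B(4,2)$, let trains 1 and 2 take either the first two positions $(a=0)$ or the last two $(a=1)$. Let $b=1$ if train 2 precedes train 1, and $b=0$ otherwise. Each $y$-variable depends on $a$ alone or on $b$ alone. However, $D_1=a(1+b)$ and $D_2=a(2-b)$. Thus, a line that weighs the two delays differently contains the product $ab$.*

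The next lemma shows that a valid line with many such products is rarely tight. Its proof uses the parametrization of monotone sets of Minty (1962).

**Lemma 3** *Let $A,B\subseteq\{0,1\}^h$, and let $g(a,b)=\varphi(a)+\psi(b)+\sum_e\theta_ea_eb_e$ be non-negative on $A\times B$. If $w$ of the coefficients $\theta_e$ are non-zero, then $g$ has at most $4^h(3/4)^w$ zeros in $A\times B$.*

*Proof.* For two zeros $(a,b)$ and $(a',b')$,

$$0\le g(a,b')+g(a',b)-g(a,b)-g(a',b')=-\sum_e\theta_e(a_e-a'_e)(b_e-b'_e).\tag{8}$$

Encode a zero by recording $a_e-\operatorname{sign}(\theta_e)b_e$ when $\theta_e\ne0$, and $(a_e,b_e)$ otherwise. There are at most $3^w4^{h-w}$ codes. If two zeros have the same code, the right-hand side of (8) equals $-\sum_e|\theta_e|(b_e-b'_e)^2$. Hence $b=b'$, and then $a=a'$. □

Call a line *wide* if, for some $\lambda$, the set $\{t:\alpha_t(L)=\lambda\}$ has more than $n/3$ and at most $2n/3$ elements. As in width arguments for resolution (Ben-Sasson and Wigderson, 2001), a proof cannot avoid such intermediate lines.

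**Lemma 4** *Let a canonical solution satisfy the branching constraints of a leaf. Then all lines in the list of the leaf are non-negative at this solution, and some wide line vanishes at it.*

*Proof.* Non-negativity follows by induction along the list. Call $L$ *tame* if there is $\lambda\le0$ with $\alpha_t(L)=\lambda$ for more than $2n/3$ trains. Lines of type 1 are tame, with $\lambda=-1$ for the cutoff and $\lambda=0$ otherwise. The last line $c-c^*$ vanishes at the solution and is not tame. Let $L$ be the first line with these two properties.

Suppose that $L$ is of type 3 and that the solution lies on side $i$ of the split. Then $L_i$ also vanishes at it, and $\alpha(L_i)=\alpha(L)$. This contradicts the choice of $L$.

So $L$ is a positive combination of two earlier lines. Both vanish at the solution, and thus both are tame. It follows that $\alpha(L)$ takes a common non-positive value on more than $n/3$ trains. As $L$ is not tame, it does so on at most $2n/3$ trains. □

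We now pair the trains so that every wide line contains many products.

**Theorem 1** *Let $n$ be a sufficiently large multiple of 4. Every $(n/4)$-proof of the bound $c^*$ for $\mathrm B(n,n/2)$ has size at least $2^{n/100}$. The same holds for the standard and boosted models of $\mathrm P(n)$.*

*Proof.* Suppose that $S<2^{n/100}$, and partition the trains into $n/2$ pairs uniformly at random. Fix a set of $s$ trains with $n/3<s\le2n/3$. The set *separates* a pair if it contains exactly one of its trains. By symmetry and the entropy bounds on binomial coefficients, it separates at most $n/10$ pairs with probability at most

$$\frac{2^{n/2}\sum_{i\le n/10}\binom{n/2}{i}}{\binom ns}\le(n+1)\,2^{(0.5+0.361-0.918)n}\le(n+1)\,2^{-0.05n}.$$

The lists of all leaves contain at most $5(\nu+1)S^2$ lines in total. Hence, for large $n$, there is a pairing such that every wide line has $\alpha_i\ne\alpha_j$ for more than $n/10$ pairs $\{i,j\}$. Fix this pairing and number its pairs.

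Let $A_0$ be the set of vectors in $\{0,1\}^{n/2}$ with $n/4$ ones, and let $B_0=\{0,1\}^{n/2}$. Given $(a,b)$, place first the pairs with $a_e=0$ and then those with $a_e=1$, each in numerical order. Within a pair $e=\{i,j\}$ with $i<j$, place $i$ first if and only if $b_e=0$.

In the canonical solution of this order, each binary variable depends on $a$ alone or on $b$ alone. Lemma 2 gives a leaf and sets $A,B$ with

$$|A||B|\ge\frac{2^n}{(n/2+1)S^2}.$$

Moreover, $p_i=a_e(u_e+b_e)$ and $p_j=a_e(u_e+1-b_e)$, where $u_e$ depends only on $a$. On $A\times B$, each line of the leaf therefore satisfies the hypotheses of Lemma 3, with $\theta_e=\alpha_i-\alpha_j$. A wide line has at most $2^n(3/4)^{n/10}$ zeros there. By Lemma 4, the zeros of the wide lines cover $A\times B$. Consequently,

$$5(\nu+1)(n/2+1)S^3\ge(4/3)^{n/10}\ge2^{0.04n},$$

which is false for large $n$. □

The exponent has the right order. Indeed, we can branch for every train on $z_t\le d$ or $z_t\ge d+1$ in the bottleneck instance, and on $x_t$ in the bypass instance. At each of the $2^n$ leaves, the least delay of a train is an affine function of the $y$-variables. At most $n+1$ oracle inequalities then close the leaf.

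## 5 Effect of the binary variables reduction

Theorem 1 does not cover the strengthened model of $\mathrm P(n)$, because most canonical solutions violate (6). We now show that this model has a short proof.

We say that an inequality *holds under* a fixing of some binary variables if it holds on the corresponding face of the current polytope. Cuts can carry out small case distinctions.

**Lemma 5** *Suppose that $L\ge0$ holds under each of the $2^h$ extensions of a fixing $F$ to $h$ further variables. Then it holds under $F$ after adding fewer than $2^h$ cuts, each from a split on a single variable.*

*Proof.* By induction, it suffices to treat $h=1$. Let $\delta_F$ be the sum of the variables fixed to 0 and of the complements of those fixed to 1. Each side of the split on the further variable is a polytope. At each of its vertices, either $\delta_F>0$, or $\delta_F=0$ and $L\ge0$. Hence $L+K\delta_F\ge0$ is a cut for large $K$. Under $F$, it reads $L\ge0$. □

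**Theorem 2** *The strengthened model of $\mathrm P(n)$ has a proof of $c^*$ made of $O(n^3)$ cuts from splits on single variables, with no branching and no oracle. For large multiples $n$ of 4, every $(n/4)$-proof of $c^*$ in the standard or boosted model of the same instance has size at least $2^{n/100}$.*

*Proof.* The lower bounds are part of Theorem 1. For the upper bound, write $s_i=sU_{i,\mathrm{main}}$ and $y_{ij}=y_{i,j,\mathrm{main}}$. The linear relaxation implies

$$0\le s_i\le Mx_i,\qquad s_j\ge s_i+x_i-M(1-y_{ij}),\qquad D_i\ge s_i+\beta(1-x_i).\tag{9}$$

We proceed in four steps, using Lemma 5 for every case distinction. The first two derive conditional versions of classical sequencing inequalities (Dyer and Wolsey, 1990; Applegate and Cook, 1991) by a Floyd–Warshall recursion.

*Step 1.* For $h=0,\dots,n$ and all $i\ne j$, we obtain

$$s_j-s_i\ge1+\sum_{l\le h,\ l\ne i,j}(y_{il}-y_{jl})\qquad\text{under }x_i=y_{ij}=1.\tag{10}$$

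For $h=0$ this follows from (9), and there is nothing new to prove if $h\in\{i,j\}$. Otherwise, distinguish cases on $y_{ih}$, $y_{jh}$ and $x_h$. If $y_{ih}\le y_{jh}$, level $h-1$ suffices.

In the remaining cases $y_{ih}=y_{hj}=1$, and $x_h=0$ contradicts (9). For $x_h=1$, add the inequalities of level $h-1$ for $(i,h)$ and $(h,j)$. The term $l=j$ of the first and the term $l=i$ of the second are zero, if present. The other terms telescope to (10).

*Step 2.* For $h=0,\dots,n$ and all $j$, we obtain

$$s_j\ge\sum_{l\le h,\ l\ne j}(x_l-y_{jl})\qquad\text{under }x_j=1.\tag{11}$$

Level 0 is in (9). Level $h-1$ implies level $h$ unless $h\ne j$ and $x_h=y_{hj}=1$. In that case, add (11) for train $h$ and (10) for $(h,j)$, both at level $h-1$. The term $l=j$ of the former is zero, if present.

*Step 3.* For $i<j$, put $w_{ij}=y_{ij}+x_i-1$. Inequalities (6) say that $w_{ij}\ge0$. Under $x_j=0$ we obtain $w_{ij}\le0$, since the case $x_i=y_{ij}=1$ contradicts (9). Define the affine functions

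$$u_j=s_j-\sum_{i<j}w_{ij}+\sum_{l>j}w_{jl},\qquad N_j=\sum_{l\ge j}x_l.$$

Then $\sum_ju_j=\sum_js_j$, and $u_j\ge0$ holds under $x_j=0$. Under $x_j=1$, the term $x_l-y_{jl}$ equals $w_{lj}$ for $l<j$ and $x_l-w_{jl}$ for $l>j$. So (11) gives $u_j\ge N_{j+1}$ under $x_j=1$.

*Step 4.* For $j=n+1,n,\dots,1$ and $g=0,\dots,\beta$, we obtain

$$\sum_{l\ge j}u_l\ge gN_j-g(g+1)/2.\tag{12}$$

This is trivial for $j=n+1$. For smaller $j$, split on $x_j$. If $x_j=0$ or $g=0$, use $u_j\ge0$ and (12) for $(j+1,g)$. Otherwise, use $u_j\ge N_{j+1}=N_j-1$ and (12) for $(j+1,g-1)$.

Finally, (9) and (12) for $(1,\beta)$ give $c\ge\beta n-\beta(\beta+1)/2=c^*$. We have derived $O(n^3)$ inequalities, each with a bounded number of cuts. □

## 6 Cost of closing the gap approximately

Section 4 relies on lines being exactly tight, whereas solvers stop at a positive gap. In this section we treat approximate bounds for the bottleneck instance by a different argument.

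We build infeasible *test points* whose total delay is too small, and show that a short proof cannot exclude them all. The scheme is the approximation method of Razborov (1985), in its form for real-valued inferences (Haken and Cook, 1999; Garg et al., 2018) and with spread families (Alweiss et al., 2021; Lovett et al., 2022). Its usual applications split the variables into two parts. Our test points have three parts. Two of them depend on a hidden grouping of the trains, and the third does not.

### 6.1 Test points

For a large integer $k$, set

$$\tau=\lceil8k\ln k\rceil,\quad\varepsilon=e^{-\tau},\quad q=2^{14}k\tau,\quad R=2^{10}k^2\tau,\quad\kappa=q^2/32,$$

$$G=qR,\qquad n=2qG,\qquad m=2qR.\tag{13}$$

Then $n=\Theta(k^7\log^3k)$, $m=\Theta(k^5\log^2k)$ and, for large $k$,

$$2\varepsilon\le(8n)^{-k}.\tag{14}$$

Write $[q]=\{1,\dots,q\}$. There are $G$ *groups*, indexed by $[R]\times[q]$. The first index of a group is its *row*. We call the first $qG/2$ trains *candidates*.

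A *layout* $\Lambda$ is any map from candidates to groups. It is *admissible* if no group receives more than $q$ candidates. By the Chernoff bound, admissible layouts have density at least $1-Ge^{-q/6}\ge1/2$. For each admissible layout, we fix a way of completing every group to a sequence of $2q$ trains. We use each non-candidate once, and place the candidates among the last $q$ places of their groups.

An admissible layout and two vectors $a\in[q]^R$ and $b\in[q]^G$ determine an order of the trains:

1. The groups $(i,a_i)$, $i\in[R]$, are *late*. List first the other groups and then the late ones, each in lexicographic order. The late groups fill the last $m$ positions. Let $z^0_t$ be the resulting rank of $t$.
2. In each group $e$, move the train in place $q+b_e$ to the front of the group. Let $z_t$ be the final rank of $t$.

We always have $z_t\le z_t^0+1$, and $z_t\le z_t^0-q$ if $t$ is moved. A candidate is *lucky* in $(\Lambda,a,b)$ if it is moved and its group is late. A set is lucky if all its members are.

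Let $U$ be a set of $4R$ candidates. The test point $(\Lambda,a,b,U)$ takes its binary variables, and its times of entering and leaving the shared track-circuit, from the canonical solution of the above order. Its delays are

$$D_t=(z_t^0-d+1)\,\mathbf 1[t\text{ is in a late group}]-q\,\mathbf 1[t\in U],\tag{15}$$

and its exit times are $d+1+D_t$. We will use three properties.

(P1) The total delay is $c^*+m-4Rq=m(m-1)/2$.

(P2) For fixed $\Lambda$, each $y$-variable depends on $a$ alone or on $b$ alone. The ranks $z_t$ are affine in $y$. Hence, on test points, every line has the form

$$\varphi(\Lambda,a)+\psi(\Lambda,b)+\chi(U),$$

where $\chi$ does not depend on $\Lambda$.

(P3) If $t\notin U$ or $t$ is lucky, then $D_t\ge(z_t-d)^+$. Thus, let $I$ be a set of trains such that $I\cap U$ is lucky. Giving the trains outside $I$ their canonical times and delays turns the test point into a feasible solution with the same binary variables.

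### 6.2 Spread sets

A random set $Q$ is *$\kappa$-spread* if $\Pr[I\subseteq Q]\le\kappa^{-|I|}$ for every set $I$. All distributions below are finite, with rational probabilities. We start with the usual way of extracting a spread set.

**Lemma 6** *Let $\mathcal U$ be a family of sets $U$ with density $\mu>0$ among all sets of $4R$ candidates. For each $U\in\mathcal U$, let $J(U)\subseteq U$. Then there is a set $\sigma$ with $4^{|\sigma|}\le1/\mu$ such that $J(U)\setminus\sigma$ is $\kappa$-spread when $U$ is uniform in the non-empty family $\{U\in\mathcal U:\sigma\subseteq J(U)\}$.*

*Proof.* For $U$ uniform in $\mathcal U$, choose an inclusion-maximal $\sigma$ with $\Pr[\sigma\subseteq J(U)]\ge\kappa^{-|\sigma|}$. The empty set qualifies, and maximality gives the spread property. A given candidate lies in a fraction $4R/(qG/2)=1/(4\kappa)$ of all sets $U$. Hence $\kappa^{-|\sigma|}\le\Pr[\sigma\subseteq U]\le(4\kappa)^{-|\sigma|}/\mu$. □

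We use two classical inequalities.

- *Janson (1990).* Let $W$ contain each element of a finite set independently. Let $\Gamma_1,\Gamma_2,\dots$ be a finite list of non-empty sets, possibly with repetitions. Put $\mu=\sum_i\Pr[\Gamma_i\subseteq W]$ and $\Delta=\sum\Pr[\Gamma_i\cup\Gamma_j\subseteq W]$, summed over all ordered pairs with $\Gamma_i\cap\Gamma_j\ne\emptyset$, including $i=j$. Then $W$ contains no $\Gamma_i$ with probability at most $\exp(-\mu^2/\Delta)$.
- *McDiarmid (1989).* Let $F$ be a function of independent variables which changes by at most $w_j$ when only variable $j$ changes. Then $\Pr[F\ge\mathbb EF+u]\le\exp(-2u^2/\sum_jw_j^2)$ for $u>0$.

A subset of $[h]\times[q]$ is a *partial assignment* if its elements have distinct first coordinates. For a random subset $\Gamma$ and an independent copy $\Gamma'$, define

$$\omega(\Gamma)=\mathbb E\sum_{\emptyset\ne I\subseteq\Gamma\cap\Gamma'}q^{|I|}.$$

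**Lemma 7** *Let $X\subseteq[q]^h$ have density at least $\varepsilon$. The probability $\rho$ that $\Gamma$ is a partial assignment with no extension in $X$ is at most $\sqrt{\tau\,\omega(\Gamma)}$.*

*Proof.* Assume that $\rho>0$. Let $\mathcal F$ be the family of values of $\Gamma$ in question. They are non-empty, since $X$ is non-empty. List each $g\in\mathcal F$ exactly $K\Pr[\Gamma=g]\,q^{|g|}$ times, where $K$ is a common denominator. Let $W$ contain each element of $[h]\times[q]$ independently with probability $1/q$. In Janson's inequality, $\mu=K\rho$ and $\Delta\le K^2\omega(\Gamma)$. So $W$ contains no member of $\mathcal F$ with probability at most $\exp(-\rho^2/\omega(\Gamma))$.

Now replace $W\cap(\{i\}\times[q])$ by one uniform element, for $i=1,\dots,h$ in turn. This does not increase the above probability. To see it, fix the other coordinates and suppose that they contain no member of $\mathcal F$. Let $j$ be the number of elements in coordinate $i$ that would complete a member. The probability of avoiding them changes from $(1-1/q)^j$ to $1-j/q$, which is not larger.

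At the end, $W$ is a uniform vector of $[q]^h$. No vector of $X$ contains a member of $\mathcal F$, and so $e^{-\tau}\le\exp(-\rho^2/\omega(\Gamma))$. □

The next lemma is where the hidden layout is used.

**Lemma 8** *Let $Q$ be a $\kappa$-spread random set of at most $2k$ candidates. Let $\mathcal L$ be a set of admissible layouts with density at least $\varepsilon$ among all layouts. For each $\Lambda\in\mathcal L$, let $A_\Lambda\subseteq[q]^R$ and $B_\Lambda\subseteq[q]^G$ have density at least $\varepsilon$. Then some value of $Q$ is lucky in some triple with $\Lambda\in\mathcal L$, $a\in A_\Lambda$ and $b\in B_\Lambda$.*

*Proof.* Put $\delta=q(1/\kappa+2k/G)=1/(256k\tau)$. Then

$$(1+\delta)^{2k}-1\le4k\delta=\frac1{64\tau}.\tag{16}$$

Let $\Lambda$ be a uniform layout, admissible or not, and let $Q'$ be an independent copy of $Q$. For a fixed set $I$ of candidates,

$$\Pr[\Lambda(I)\subseteq\Lambda(Q')]\le\mathbb E\Big(\frac{2k}G\Big)^{|I\setminus Q'|}\le\sum_{I_0\subseteq I}\kappa^{-|I_0|}\Big(\frac{2k}G\Big)^{|I\setminus I_0|}=\Big(\frac\delta q\Big)^{|I|}.$$

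Each subset of $\Lambda(Q)\cap\Lambda(Q')$ is the image of a subset of $Q$ of the same size. Summing over the non-empty subsets of $Q$ and using (16), we get $\mathbb E_\Lambda\,\omega(\Lambda(Q))\le1/(64\tau)$.

Call $Q$ *scattered* if $\Lambda$ sends its members to distinct rows. Define

$$F(\Lambda)=\max_A\ \Pr_Q[\,Q\text{ is not scattered, or no }a\in A\text{ makes all groups of }\Lambda(Q)\text{ late}\,],$$

where $A$ ranges over the subsets of $[q]^R$ of density at least $\varepsilon$. Lemma 7 and Jensen's inequality give $\mathbb EF\le2k^2/R+1/8\le1/4$.

Changing the group of candidate $t$ changes $F$ by at most $w_t=\Pr[t\in Q]$. Since $w_t\le1/\kappa$ and $\sum_tw_t\le2k$, McDiarmid's inequality gives

$$\Pr[F\ge3/4]\le\exp(-\kappa/(4k))<\varepsilon.$$

We can therefore fix $\Lambda\in\mathcal L$ with $F(\Lambda)<3/4$.

Map the candidate in place $q+j$ of group $e$ to $(e,j)$, and let $\Gamma$ be the image of $Q$. This map is injective, so $\omega(\Gamma)\le(1+q/\kappa)^{2k}-1\le1/(64\tau)$. If $Q$ is scattered, then $\Gamma$ is a partial assignment. By Lemma 7, the probability that $Q$ is scattered and that no $b\in B_\Lambda$ moves all its members is at most $1/8$.

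As $3/4+1/8<1$, some value of $Q$ has all its groups late under some $a\in A_\Lambda$, and all its members moved by some $b\in B_\Lambda$. □

### 6.3 Lower bound

**Theorem 3** *Let $k$ be sufficiently large, and let $n$ and $m$ be given by (13). For $\mathrm B(n,m)$, whose optimum is $m(m+1)/2$, every $k$-proof of a bound $\gamma>m(m-1)/2$ has size greater than $2^k$.*

*Proof.* Suppose that $S\le2^k$. By (P2), Lemma 2 applies to each admissible layout. Some leaf is obtained for a set $\mathcal L$ of admissible layouts of density at least $2^{-k}/2$. For each $\Lambda\in\mathcal L$, we have sets $A_\Lambda$ and $B_\Lambda$ of density at least $2^{-k}$ on whose product the branching constraints of this leaf hold. For large $k$, the list of the leaf has at most $4^{k-1}$ lines.

Let $\mathcal U$ initially contain all sets of $4R$ candidates. We will delete elements from $\mathcal U$, $\mathcal L$, $A_\Lambda$ and $B_\Lambda$. A triple is *alive* if $\Lambda\in\mathcal L$, $a\in A_\Lambda$ and $b\in B_\Lambda$.

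A set $J\subseteq U$ is a *certificate* for $(L,U)$ if $L\ge0$ at every test point $(\Lambda,a,b,U)$ whose triple is alive and makes $J$ lucky. Deletions preserve certificates. We process the lines in order and maintain the following invariant: each processed line has a certificate of size at most $k$ for each $U\in\mathcal U$.

*Lines of type 1.* By (P1), the empty set is a certificate for the cutoff. Consider an oracle inequality whose continuous variables belong to a set $I$ of at most $k$ trains. By (P3), $I\cap U$ is a certificate.

*Lines of types 2 and 3.* At a test point, $L$ is non-negative whenever its two premises are. The union $J(U)$ of their certificates is thus a certificate of size at most $2k$. We shorten it by deletions. Write $L=\varphi+\psi+\chi$ as in (P2). For each set $\sigma$ of at most $k$ candidates, make the following selections from the current sets, breaking ties arbitrarily.

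- For each $\Lambda\in\mathcal L$, consider the vectors of $A_\Lambda$ that make all groups of $\sigma$ late. Let $A_\Lambda^\sigma$ consist of the $\lceil\varepsilon q^R\rceil$ of them with least $\varphi(\Lambda,\cdot)$.
- Likewise, consider the vectors of $B_\Lambda$ that move all members of $\sigma$. Let $B_\Lambda^\sigma$ consist of the $\lceil\varepsilon q^G\rceil$ of them with least $\psi(\Lambda,\cdot)$.
- Consider the layouts of $\mathcal L$ for which both sets have the prescribed size. Let $\mathcal L^\sigma$ consist of the $\lceil\varepsilon G^{qG/2}\rceil$ of them with least
$$V_\sigma(\Lambda)=\max_{a\in A_\Lambda^\sigma}\varphi(\Lambda,a)+\max_{b\in B_\Lambda^\sigma}\psi(\Lambda,b).$$

In each case, if too few elements are available, select them all. Then delete all selected elements simultaneously.

Suppose that $\sigma\subseteq U$, with $|\sigma|\le k$, is not a certificate for $(L,U)$ after these deletions. Then some surviving triple $(\Lambda,a,b)$ makes $\sigma$ lucky and gives $L<0$. Since $a$ and $b$ survived, $A_\Lambda^\sigma$ and $B_\Lambda^\sigma$ have the prescribed size. Since $\Lambda$ survived, so does $\mathcal L^\sigma$. Moreover, for every $\Lambda'\in\mathcal L^\sigma$,

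$$V_\sigma(\Lambda')\le V_\sigma(\Lambda)\le\varphi(\Lambda,a)+\psi(\Lambda,b)<-\chi(U).$$

Hence $L<0$ at $(\Lambda',a',b',U)$ for all $a'\in A_{\Lambda'}^\sigma$ and $b'\in B_{\Lambda'}^\sigma$. These triples were alive when $J(U)$ was formed, so none of them makes $J(U)$ lucky. As they all make $\sigma$ lucky,

$$J(U)\setminus\sigma\ \text{ is lucky in no triple with }\Lambda'\in\mathcal L^\sigma,\ a'\in A_{\Lambda'}^\sigma,\ b'\in B_{\Lambda'}^\sigma.\tag{17}$$

Call $U\in\mathcal U$ *bad* if $(L,U)$ still has no certificate of size at most $k$. Suppose that the bad sets have density greater than $4^{-k}$. Lemma 6 gives $\sigma$ with $|\sigma|<k$ such that $J(U)\setminus\sigma$ is $\kappa$-spread over the bad sets with $\sigma\subseteq J(U)$. Statement (17) holds for all these $U$. The selected sets in (17) have density at least $\varepsilon$ and do not depend on $U$. This contradicts Lemma 8. So the bad sets have density at most $4^{-k}$, and we delete them. The invariant is restored.

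*End of the list.* In total, $\mathcal U$ loses density at most $1/4$. There are at most $n^k$ sets $\sigma$, and each selection has density at most $2\varepsilon$. By (14), each of $\mathcal L$, $A_\Lambda$ and $B_\Lambda$ loses density at most

$$4^{k-1}\cdot n^k\cdot2\varepsilon\le2^{-k}/4.$$

Each therefore retains density at least $2^{-k}/4\ge\varepsilon$.

By (P1), the last line $c-\gamma$ is negative at every test point. Hence its certificates $J(U)$ are lucky in no alive triple. Apply Lemma 6 to them. As $\mathcal U$ has density at least $3/4$, the set $\sigma$ is empty, and $J(U)$ itself is $\kappa$-spread. This contradicts Lemma 8. □

In terms of the relative gap $\eta=2/(m+1)$, the size required is at least $\exp(\eta^{-1/5+o(1)})$. In terms of the number of trains, it is at least $\exp(n^{1/7-o(1)})$.

The same proof gives two further facts. First, all coordinates of the test points are integers. Hence Theorem 3 still holds if the cuts, though not the branchings, use splits involving times and delays as well. In particular, rounding the objective does not help.

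Second, the objective enters only through the inequality $c<\gamma$ at test points. Take distinct train weights in $[1,1+1/(2m)]$. The optimum is then at least $m(m+1)/2$, while by (15) every test point costs at most $m^2/2$. So the theorem holds for all $\gamma>m^2/2$ on an instance in which no two trains are interchangeable.

## 7 Conclusions

We have shown that a complete knowledge of the binary projection of RECIFE-MILP does not make branch-and-cut efficient, even for identical trains sharing one track-circuit. The obstacle lies in the formulation, since the same instance is solved by the linear relaxation of an assignment of trains to positions. To avoid it, a method must go beyond the operations of Section 3. For example, it may use other variables, dominance rules, or inequalities on the times of many trains at once.

We have also shown that precedence variables which are redundant for describing schedules can be essential for short proofs. Pellegrini et al. (2017) test their inequalities only on the boosted model, and Theorem 2 suggests testing them on the standard one. Our results are asymptotic, with very large constants in Theorem 3, and they do not identify the cause of the behavior observed in any particular control area.

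Two questions remain open. The separation in Theorem 2 is proved only for exact optimality, and we do not know whether it persists under a tolerance. We also do not know whether a constant relative gap requires superpolynomial size on the bottleneck instance.

## References

- Alweiss, R., Lovett, S., Wu, K., and Zhang, J. (2021). Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3):795–815.
- Applegate, D. and Cook, W. (1991). A computational study of the job-shop scheduling problem. *ORSA Journal on Computing*, 3(2):149–156.
- Basu, A., Conforti, M., Di Summa, M., and Jiang, H. (2023). Complexity of branch-and-bound and cutting planes in mixed-integer optimization. *Mathematical Programming*, 198:787–810.
- Ben-Sasson, E. and Wigderson, A. (2001). Short proofs are narrow—resolution made simple. *Journal of the ACM*, 48(2):149–169.
- Chattopadhyay, A., Mahajan, M., Mande, N., and Saurabh, N. (2020). Lower bounds for linear decision lists. *Chicago Journal of Theoretical Computer Science*.
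- Cook, W., Kannan, R., and Schrijver, A. (1990). Chvátal closures for mixed integer programming problems. *Mathematical Programming*, 47:155–174.
- Dadush, D. and Tiwari, S. (2020). On the complexity of branching proofs. In *35th Computational Complexity Conference*.
- Dash, S. (2010). On the complexity of cutting-plane proofs using split cuts. *Operations Research Letters*, 38(2):109–114.
- Dey, S. S., Dubey, Y., and Molinaro, M. (2023). Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming*, 198:539–559.
- Dey, S. S. and Shah, P. (2022). Lower bound on size of branch-and-bound trees for solving lot-sizing problem. *Operations Research Letters*, 50(5):430–433.
- Dyer, M. E. and Wolsey, L. A. (1990). Formulating the single machine sequencing problem with release dates as a mixed integer program. *Discrete Applied Mathematics*, 26:255–270.
- Garg, A., Göös, M., Kamath, P., and Sokolov, D. (2018). Monotone circuit lower bounds from resolution. In *50th ACM Symposium on Theory of Computing*.
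- Gläser, M. and Pfetsch, M. E. (2024). Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. In *ACM-SIAM Symposium on Discrete Algorithms*. arXiv:2308.04320.
- Haken, A. and Cook, S. A. (1999). An exponential lower bound for the size of monotone real circuits. *Journal of Computer and System Sciences*, 58(2):326–335.
- Impagliazzo, R. and Williams, R. (2010). Communication complexity with synchronized clocks. In *25th IEEE Conference on Computational Complexity*.
- Janson, S. (1990). Poisson approximation for large deviations. *Random Structures & Algorithms*, 1(2):221–229.
- Lovett, S., Meka, R., Mertz, I., Pitassi, T., and Zhang, J. (2022). Lifting with sunflowers. In *13th Innovations in Theoretical Computer Science Conference*.
- Manne, A. S. (1960). On the job-shop scheduling problem. *Operations Research*, 8(2):219–223.
- McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press.
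- Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29(3):341–346.
- Pellegrini, P., Marlière, G., Pesenti, R., and Rodriguez, J. (2015). RECIFE-MILP: An effective MILP-based heuristic for the real-time railway traffic management problem. *IEEE Transactions on Intelligent Transportation Systems*, 16(5):2609–2619.
- Pellegrini, P., Pesenti, R., and Rodriguez, J. (2017). Extended discussion on efficient train re-routing and rescheduling: valid inequalities and reformulation of RECIFE-MILP. Research report, IFSTTAR, hal-02046017.
- Pudlák, P. (1997). Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62(3):981–998.
- Razborov, A. A. (1985). Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 281(4):798–801.
- Sheshadri, K. (2026). Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471.
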